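# Typical-start mixing in time $\exp(n^{7/10+o(1)})$ for low-temperature SK Glauber dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider heat-bath dynamics, with rate one at each site, for the zero-field Gaussian Sherrington–Kirkpatrick model at a fixed inverse temperature $\beta>1$. Start it from one Gibbs-sampled configuration, held fixed. We show that it is within total variation $1/4$ of equilibrium by time $\exp(n^{7/10}(\log n)^{C_\beta})$, with probability tending to one over the disorder and the sample. This lowers the exponent $1-1/40000000$ obtained by OpenAI. The same time suffices from an explicit initial distribution that reads the couplings through $O_\beta(\sqrt n\log n)$ matrix–vector products.

## 1 Introduction

At sufficiently low temperature, heat-bath dynamics for the Sherrington–Kirkpatrick model needs exponential time from its worst initial state [20]. Equilibrium initial states behave better. OpenAI [15] proved that, for every $\beta>1$, a typical Gibbs configuration is forgotten by time $\exp(n^{1-1/40000000})$.

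We lower the exponent to $7/10+o(1)$. The underlying statement is geometric: after any set of Gibbs mass at most $\exp(-n^{7/10}(\log n)^{C})$ is deleted from the cube, one connected component still carries almost all of the measure.

### 1.1 Model and main theorem

Let $J_{ij}$, $i<j$, be independent standard Gaussians. On $\Sigma=\{-1,1\}^n$ put
$$\pi(\sigma)\propto\exp\Big(\frac{\beta}{\sqrt n}\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big).$$
Each spin is resampled at rate one from its conditional law under $\pi$. Write $P_t$ for the semigroup, and set
$$T(\sigma)=\inf\{t:\|P_t(\sigma,\cdot)-\pi\|_{\rm TV}\le 1/4\}.$$

**Theorem 1 (Mixing from a typical Gibbs state).** *For every fixed $\beta>1$ there is $C_\beta<\infty$ such that the following hold with $T_n=\exp(n^{7/10}(\log n)^{C_\beta})$.*

*(a) $\mathbb P_{J,\ \sigma_0\sim\pi}\{T(\sigma_0)\le T_n\}\to1$.*

*(b) For the initial law $\nu$ defined in Section 4.1, $\|\nu P_{T_n}-\pi\|_{\rm TV}\to0$ in probability.*

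In (a), the state $\sigma_0$ is fixed before the distance is computed. In (b), a sample from $\nu$ uses $O_\beta(\sqrt n\log n)$ products of $J$ with a vector. It also uses the exact scalar Parisi solution, and we make no claim about the cost of computing that solution. Combining (a) with [16, Theorem 1.1] gives a two-sided statement.

**Corollary 2 (Two-sided bounds).** *For every fixed $\beta>1$, with probability tending to one over $J$ and $\sigma_0\sim\pi$,*
$$\exp(n^{1/10000})\le T(\sigma_0)\le\exp\big(n^{7/10}(\log n)^{C_\beta}\big).$$

We do not claim that $7/10$ is sharp.

### 1.2 Earlier mixing results and proof ingredients

Polynomial worst-start mixing was proved for $\beta<1/4$ by Eldan, Koehler and Zeitouni [8]. Later work reached $\beta<1/2$ [22], slightly beyond it [2], all $\beta<1$ [17], and $\beta=1$ [18]. For fixed $\beta>1$, the closest work is [15].

From [15] we take the Gaussian-query proposal, which builds on Bolthausen [4] and Montanari [14]. We also take the use of log-concavity of the disorder given a Gibbs spin (see also [1]), the idea of moving a proposal continuously past a small boundary, and a finite-chain mixing lemma. The equilibrium inputs are Guerra's bound [10] and Lopatto's description of the Parisi measure [11]. We need a positive lower bound on its density, and derive it from Lopatto's covariance identity.

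The other borrowed tools are:

- stochastic localization [7] in its observation form [6], applied here to $\sigma\sigma^{\mathsf T}$;
- triangular transport [3] and displacement convexity [13];
- an increment argument of Frieze–Kannan type [9];
- the parity proof of the Borsuk–Ulam theorem [12, Section 2.2].

The picture of a Gibbs state with nearly optimal ancestors is that of generalized TAP theory [5].

### 1.3 How the proof reaches the exponent 7/10

Section 4 builds a spin $x$ from a Gaussian matrix $W$, along a path of magnetizations $m_k$. The joint law has relative entropy about $\sqrt n$ with respect to the Gibbs joint law. Transport then gives a matrix $W'=W+M$ for which $x$ is an exact Gibbs sample. We regard $W'$ as the true disorder.

The displacement $M$ can change an energy by about $n^{3/4}$. Most of the proof shows that a path from $x$ to an independent proposal can avoid this loss. There are three ingredients.

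1. We adapt the transport to the queries. An entropy inequality then shows that $M$ changes the energy of $m_k$ by only about $\sqrt n$, on average under the Parisi measure.
2. Beyond the Parisi support, the proposal adds Gaussian noise to the matrix. At distance $\eta$ from the support this noise has variance of order $\eta^2$, and it absorbs $M$ at entropy cost about $\sqrt n/\eta^2$.
3. The branches growing from the $m_k$ can be made nearly orthogonal to the directions on which $M$ acts strongly.

Crossing the interval of length $\eta$ costs about $n\eta^3+n^{3/4}\sqrt\eta$. At $\eta=n^{-1/10}$, both terms and the entropy cost equal $n^{7/10}$.

## 2 Notation and Gaussian completion

Constants depend only on $\beta$, and $n$ is large. We write $X\lesssim Y$ for $X\le(\log n)^CY$, and $X=\tilde O(Y)$ for $|X|\lesssim Y$. "With high probability" means with probability tending to one. By Markov's inequality, a nonnegative variable with mean $\lesssim Y$ is $\lesssim Y$ with high probability.

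Vectors carry the Euclidean norm. Symmetric matrices carry the inner product $\langle A,B\rangle=\frac n2\operatorname{tr}AB$, with norm $|A|$. The operator and Frobenius norms satisfy $\|A\|\le\|A\|_F=\sqrt{2/n}\,|A|$. Let $\mathrm{GOE}(s)$ be the centered Gaussian law with covariance $s$ times the identity on this space. Put
$$\Gamma(y)=\frac\beta n\,yy^{\mathsf T},\qquad H_A(y)=\langle A,\Gamma(y)\rangle=\frac\beta2\,y\cdot Ay,$$
$$F(A)=\log\sum_{\sigma\in\Sigma}e^{H_A(\sigma)},\qquad \pi_A=e^{H_A-F(A)}.$$
On $\Sigma$ we have $\frac12|\Gamma(\sigma)|^2=c_n:=\beta^2n/4$. The function $F$ is convex and $\beta\sqrt n$-Lipschitz. Also
$$|H_A(y)-H_A(y')|\le2\beta|A|\,|y-y'|\qquad(|y|,|y'|\le\sqrt n).\tag{1}$$

Adding an independent $N(0,2/n)$ diagonal to $(J_{ij}/\sqrt n)$ gives a $\mathrm{GOE}(1)$ matrix. This affects neither $\pi$ nor $P_t$, so we work with the completed matrix.

## 3 Scalar inputs and the density of the Parisi measure

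### 3.1 Equilibrium inputs and normalization

We use variance time $v$, equal to $\beta^2$ times the overlap. Let $\mu$ be the Parisi measure in this time and $\alpha(v)=\mu([0,v])$. By [11, Theorem 1.1], $\mu$ has support $[0,v_*]$ with $0<v_*<\beta^2$. It consists of a density that is smooth on $[0,v_*]$ and an atom at $v_*$.

Let $\Phi$ solve $\Phi_v=-\frac12(\Phi_{yy}+\alpha\Phi_y^2)$, with $\Phi(v,y)=\log(2\cosh y)+(\beta^2-v)/2$ for all $v\ge v_*$. It is even in $y$, and its spatial derivatives are bounded and continuous [11, Proposition 2.1]. For $W\sim\mathrm{GOE}(1)$, Guerra's bound is
$$\mathbb EF(W)\le n\mathcal P,\qquad \mathcal P=\Phi(0,0)-\frac1{2\beta^2}\int_0^{\beta^2}v\alpha\,dv .$$

For a Brownian motion $Z$, let $dY=\alpha m\,dv+dZ$ and $Y_0=0$, where $m=\Phi_y(v,Y_v)$ and $a=\Phi_{yy}(v,Y_v)$. Then $0<a\le1-m^2$, and
$$dm=a\,dZ,\qquad da=-\alpha a^2dv+\Phi_{yyy}\,dZ,\qquad d\Phi(v,Y_v)=m\,dZ+\tfrac12\alpha m^2dv.\tag{2}$$
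Define
$$q=\mathbb Em^2,\qquad p=\mathbb Ea,\qquad r=\mathbb Ea^2,\qquad \iota=\mathbb E\frac{a^2}{1-m^2}.$$
Thus $q'=r$ and $p'=-\alpha r$. Stationarity gives $q(v)=v/\beta^2$ on $[0,v_*]$ [11, Lemma 2.6].

We need two facts from [15]. Lemma 3 there, whose proof gives $r'=4r-6\mathbb Ea^3$ and $\mathbb Ea^3\ge3r/4$ beyond $v_*$, yields
$$p=1-q\le Ce^{-v/2},\qquad-2r\le r'\le-r/2\qquad(v\ge v_*).\tag{3}$$
Lemma 4 there, at the endpoint $v_*$, reads
$$\log2-\frac12\int_0^{v_*}\iota+\int_0^{v_*}p+\frac{\beta^2}4p(v_*)^2=\mathcal P.\tag{4}$$

The function $a^2/(1-m^2)$ is convex in $(a,m)$, and its $a$-derivative lies in $[0,2]$ along the diffusion. By (2), $\iota(v)+2v$ is nondecreasing. Hence $\iota$ has bounded variation on $[0,v_*]$.

### 3.2 A lower bound for the density

**Lemma 3.** *There is $c>0$ such that $\mu(I)\ge c|I|$ for every interval $I\subset[0,v_*]$.*

*Proof.* The density is positive at zero [19, Theorem 1]. It therefore suffices to bound it below on $[\epsilon,v_*)$ for each $\epsilon>0$.

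Fix $v\in(0,v_*)$. In this proof $m$ and $a$ are functions of $y$, and primes denote $y$-derivatives. Write the density of $Y_v$ as $e^{\alpha\Phi-\Theta}$, and put
$$z=-\frac{a'}{2a},\qquad A=\alpha a,\qquad w=z'-A,\qquad g=\Theta'+z-\alpha m,$$
$$f_1=2z^2-A,\quad f_2=g^2-g'+z^2+z',\quad f_3=z^2+A-2w,\quad f_4=z(g+z)-w.$$
Propositions 3.1 and 4.1 of [11] give, for $y\ge0$,
$$\alpha m\le z\le1,\qquad0\le w\le1,\qquad0\le f_3'\le6,\qquad\Theta''\ge1/v,\qquad\Theta'''\le0 .$$
In particular $g'=\Theta''+w\ge1/v$. The $f_i$ are even, and for $y\ge0$,
$$f_1'=z(4w+6A)\ge(3\alpha^2m^2)',\qquad f_2'=2gg'-\Theta'''+2zw\ge(y^2/v^2)',$$
$$f_4'=z'g+zg'+zw+2zA+f_3'/2\ge0.$$

Let $\langle\cdot\rangle$ denote expectation under the law of $Y_v$ reweighted by $a^2/r$. Since $r$ is constant on the support, $\mathbb E[(a')^2-2\alpha a^3]=0$, which says $\langle f_1\rangle=0$. Differentiating this identity in $v$, using [11, Lemma 2.5], gives
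$$2\,\frac{d\alpha}{dv}\,\mathbb Ea^3=G:=\mathbb E\big[(a'')^2-12\alpha a(a')^2+6\alpha^2a^4\big].$$

The weight has Gaussian tails, and integration by parts reads $\langle f'\rangle=\langle(g+3z)f\rangle$. It gives $\langle f_4\rangle=-\langle f_1\rangle=0$ and
$$\langle f_3f_4\rangle=\langle zf_3'-f_1f_3\rangle,\qquad\langle f_1f_2\rangle=\langle f_1''-6zf_1'+(10z^2-2z')f_1\rangle.$$
Expand these using $A'=-2zA$, and expand $G$ using $a''=a(4z^2-2z')$. The result is
$$\tfrac12\langle f_1f_2\rangle+\langle f_3f_4\rangle=\langle8z^4+2w^2+4wA+5A^2-32z^2A-8z^2w\rangle=\frac G{2r}.$$
This is the fixed-time form of [11, (1.15)].

Both terms on the left are covariances of nondecreasing functions of $|y|$. Therefore $G\ge3r\alpha^2v^{-2}\operatorname{Cov}(m^2,y^2)$. The last covariance is positive and continuous in $v\in(0,v_*]$, and $\alpha(v)\ge\alpha(\epsilon)>0$. ∎

### 3.3 The variance of the matrix noise

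Define $s(v)$ by $\beta^2(1+s)q=v$. Then $s=0$ on $[0,v_*]$. Beyond $v_*$ we have $s'=(q-vr)/(\beta^2q^2)$ and $(q-vr)'=-vr'$. So (3) gives
$$0\le s'\le C,\qquad s(v_*+u)\asymp u^2\ \ (0\le u\le1),\qquad\beta^2\big(\alpha r(1+s)+qs'\big)=\alpha.\tag{5}$$
For $V\ge v_*$,
$$\Phi(0,0)+\frac{V-\beta^2}2-\frac12\int_0^V\alpha q-\frac{\beta^2}4\int_0^V(1-q^2)s'=\mathcal P-\frac{\beta^2}4(1+s(V))p(V)^2.\tag{6}$$
At $V=v_*$ this follows from the definition of $\mathcal P$. The derivatives of the two sides agree by the last identity in (5).

## 4 A Gaussian-query proposal with matrix noise

### 4.1 Construction and conditional Gaussian laws

Set
$$k_*=\lceil\sqrt n\rceil,\quad h=v_*/k_*,\quad K=\lceil5h^{-1}\log n\rceil,\quad v_k=kh,\quad V=v_K.$$
On scalar functions and on the processes $m,a$, a subscript $k$ means evaluation at $v_k$. We write $\Delta m_k$ and $\Delta Z_k$ for increments over $[v_k,v_{k+1}]$, and $\delta_k=s_{k+1}-s_k$.

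The *matrix inputs* are $W\sim\mathrm{GOE}(1)$ and $E_k\sim\mathrm{GOE}(\delta_k)$. The *vector inputs* are standard Gaussian vectors $e_k,z_k,\chi$ and one $n$-dimensional Brownian bridge per step. All inputs are independent. Put $W_k=W+\sum_{j<k}E_j$.

We construct a path $Z$ in $\mathbb R^n$, and let each coordinate drive the scalar diffusion. Start from $U_{-1}=\{0\}$. Write $\Pi_k$ for the projection on $U_k$. At step $k=0,\dots,K-1$, set
$$\tilde m_k=m_k+\psi_ke_k,\qquad w_k=\Pi_{k-1}^\perp\tilde m_k,\qquad u_k=w_k/|w_k|,\qquad U_k=U_{k-1}+\mathbb Ru_k,$$
where $\psi_0=1$ and $\psi_k=0$ otherwise. With $b_k=(\sqrt{1+s_k}\,w_k,\sqrt{\delta_k}\,\tilde m_k)\in\mathbb R^{2n}$, define
$$\Delta Z_k=\frac{\sqrt{nh}}{|b_k|}\,\Pi_k^\perp(W_kw_k+E_k\tilde m_k)+\sqrt h\,\Pi_kz_k,\tag{7}$$
and fill the interval using the bridge. The output is
$$x_i=\operatorname{sign}\big(m_{K,i}-\operatorname{erf}(\chi_i/\sqrt2)\big).$$
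Given the path, it has mean $m_K$. We call this run the *spine*.

Let $\mathcal F_k$ record $e_k$, the vector inputs of earlier steps, and the action of $W,E_0,\dots,E_{k-1}$ on $U_{k-1}$. By induction and orthogonal invariance, the compressions of these matrices to $U_{k-1}^\perp$ keep their independent Gaussian laws given $\mathcal F_k$. Hence (7) is conditionally $N(0,hI)$, and $Z$ is a standard Brownian motion. The coordinates are therefore independent, and $x$ is uniform on $\Sigma$.

**Branches.** A branch has a parameter $\theta\in[0,K+1]$, a starting subspace $\mathcal U$, and fresh copies, marked $\circ$, of all inputs except $W$. Writing $[\cdot]$ for truncation to $[0,1]$, put
$$\varphi_l=\tfrac\pi2[l+1-\theta],\qquad\psi_l=[\theta+2-l],\qquad\hat E_l=\cos\varphi_l\,E_l+\sin\varphi_l\,E_l^\circ.$$
Run the recursion from $\hat U_{-1}=\mathcal U$ with the fresh vector inputs. In (7), use $W+\sum_{j<l}\hat E_j$ and $E_l^\circ$, and call the resulting segment $Z^\circ$. Drive the diffusion on step $l$ by $\cos\varphi_l\,dZ+\sin\varphi_l\,dZ^\circ$. Round using $\cos\varphi_K\,\chi+\sin\varphi_K\,\chi^\circ$.

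With $k=\min(\lfloor\theta\rfloor,K)$, the branch follows the spine up to time $v_k$, mixes on step $k$, and is fresh afterward. For $\theta=K+1$ its output is $x$. For $\theta=0$ it does not use the spine.

We will run several branches in succession, with deterministic parameters. A starting subspace is *admissible* if it contains all earlier query directions and is determined by those directions, the earlier outputs, and independent randomness. When $\theta=0$, we also admit any subspace, chosen without the fresh inputs, such that the compression of $W$ to $\mathcal U^\perp$ keeps its Gaussian law given $\mathcal U$ and $W\Pi_{\mathcal U}$.

For a branch, keep $\mathcal F_l$ for $l\le k$. From time $v_{k+1}$ on, add the earlier runs and the action of the matrices on the branch's subspaces. The same conditioning argument shows that an admissible branch is driven by a Brownian motion whose future is independent of $\mathcal F_l$.

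The law $\nu$ in Theorem 1 is the output law, given the disorder matrix, of the branch with $\theta=0$ and $\mathcal U$ spanned by $D_0$ independent Gaussian vectors. Here
$$D=\lceil n^{1/10}\rceil,\qquad D_0=D(K+1).$$

### 4.2 Energy and entropy estimates

For $\sigma\in\Sigma$ define
$$\mathcal V_k(\sigma)=H_W(\sigma)+\sum_{j<k}\Big\{\langle E_j,\Gamma(\sigma)-\Gamma(m_j)\rangle-\frac{\delta_j}2|\Gamma(\sigma)-\Gamma(m_j)|^2\Big\}.\tag{8}$$
Given $W$ and the vector inputs, $e^{\mathcal V_k(\sigma)}$ is a martingale. Expanding the square gives $\mathcal V_k=H_{W+N_k}-\Lambda_k$, where
$$N_k=\sum_{j<k}\big(E_j+\delta_j\Gamma(m_j)\big),\qquad\Lambda_k=c_ns_k+\sum_{j<k}\Big(H_{E_j}(m_j)+\frac{\delta_j}2|\Gamma(m_j)|^2\Big).$$
For a branch, define $\hat{\mathcal V}_k$ by (8) with $\hat E_j$ and $\hat m_j$.

In the next estimate the first-order fluctuations, of size $\sqrt{nt}$, cancel.

**Proposition 4 (Proposal energy).** *Let $K\le t\le n^{3/4}$. With probability at least $1-e^{-t}$,*
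$$\mathcal V_K(x)=n\mathcal P+\tilde O(t),\qquad|x-m_K|^2\lesssim t.$$
*The same holds for each admissible branch with $\dim\mathcal U\le t$. For the spine,*
$$\mathbb E\big[H_W(x)-H_W(\Pi_{k_*-1}^\perp x)\big]=n\int_0^{v_*}p+\tilde O(\sqrt n).\tag{9}$$

*Proof.* Drop the hats and call the output $y$. For a branch, let $U_l$ be the spine's subspace when $l<k$ and the branch's when $l\ge k$. Call steps $0,k,\dots,k+3$ *exceptional*. For the spine only step $0$ is exceptional. The other steps are *regular*: there (7) holds with $\tilde m_l=m_l\in U_l$, and $m_{l-1}\in U_{l-1}$.

We use three standard estimates.

- **(F1)** The integral of a predictable vector of norm at most $\kappa$ against $Z$, or against $m$ followed by its final jump to $y$, is $\tilde O(\kappa\sqrt t)$. If a projection $\Pi$ of rank $O(t)$ is known at time $v_l$, then $|\Pi(y-m_l)|^2\lesssim t$ and $|\Pi\Delta m_l|^2+|\Pi\Delta Z_l|^2\lesssim ht$.
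- **(F2)** A sum of $n$ independent variables of subexponential norm at most $\kappa$ is within $\tilde O(\kappa\sqrt{nt})$ of its mean.
- **(F3)** For predictable projections $\Pi^{(l)}$ of rank at most $d$ and fixed $c\in\mathbb R^K$, every partial sum of $\sum_lc_l\Pi^{(l)}\Delta Z_l$ has squared norm $\lesssim h|c|^2(d+t)$.

The first is the exponential martingale bound with a net, and the second is Bernstein's inequality. The third follows by iterating
$$\mathbb Ee^{\lambda|f+g|^2}\le(1-2\lambda\tau)^{-d/2}e^{\lambda|f|^2/(1-2\lambda\tau)},\qquad g\sim N(0,\tau\Pi^{(l)}).$$
By increasing the logarithmic factors, we make each failure probability at most $e^{-t\log^2n}$. This permits union bounds over steps and over a $1/2$-net of the unit sphere of $\mathbb R^K$. We also assume $\|W_l\|\lesssim1$ and $\|E_l\|\lesssim\sqrt h$, which fail with probability $e^{-cn}$.

*Projections and rounding.* By (F2), $|\Delta m_l|^2\lesssim nh\le t$. With $y_l=\Pi_ly$, it follows from (F1) that
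$$|\Pi_{l-1}^\perp m_{l+1}|^2\lesssim t,\qquad|y_l-m_l|^2\lesssim t\qquad\text{for all }l.\tag{10}$$
Each coordinate satisfies $\mathbb E[((1+y_im_{K,i})/2)^{-1/2}]\le1+\sqrt{p(V)}\le1+1/n$. Therefore
$$\tfrac14|y-m_K|^2\le-\sum_i\log\frac{1+y_im_{K,i}}2\lesssim t.\tag{11}$$

*Query coefficients.* At a regular step, $w_l=\Pi_{l-1}^\perp\Delta m_{l-1}$. By (F1), (F2) and the definition of $s$,
$$|b_l|^2=nh/\beta^2+\tilde O(h\sqrt{nt}).$$
Let $\bar b_l$ be $b_l$ rescaled to length $\sqrt{nh}/\beta$. Then $|b_l-\bar b_l|^2\lesssim ht$. Put
$$b_l'=\big(\sqrt{1+s_l}\,(y_l-y_{l-1}),\ \sqrt{\delta_l}\,y_l\big).$$
We have $|b_l'-b_l|^2=(1+s_l)(u_l\cdot(y-m_l))^2+\delta_l|y_l-m_l|^2$. For a unit vector $c$, the sum $\sum_lc_lu_l\cdot(y-m_l)$ is an integral as in (F1) with $\kappa=1$. A net over $c$ now gives
$$\sum_{l\text{ regular}}|b_l'-\bar b_l|^2\lesssim t.\tag{12}$$

*Decomposing the energy.* Let $R_l=H_{W_{l+1}}(y)-H_{W_{l+1}}(\Pi_l^\perp y)$ and $R_{-1}=0$. By (10) and (11), $H_{W_K}(y)=R_{K-1}+\tilde O(t)$. The increment $R_l-R_{l-1}$ equals $H_B(y)+H_{B'}(y)$, where
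$$B=\Pi_{l-1}^\perp W_l\Pi_{l-1}^\perp-\Pi_l^\perp W_l\Pi_l^\perp,\qquad B'=E_l-\Pi_l^\perp E_l\Pi_l^\perp.$$
Both matrices have rank $O(t)$ and are known at time $v_{l+1}$. Apply (F1) to their ranges and use (10). This gives $H_B(y)=\tilde O(t)$ and $H_{B'}(y)=H_{E_l}(m_l)+\tilde O(t)$, which handles the exceptional steps.

At a regular step, define
$$G_l(b^1,b^2)=\sqrt n\,\Pi_l^\perp\big(W_lb^1/\sqrt{1+s_l}+E_lb^2/\sqrt{\delta_l}\big),$$
omitting the second component if $\delta_l=0$. Given the past, this is a standard Gaussian matrix from $\mathbb Ru_l\oplus U_l$ to $U_l^\perp$. We have
$$R_l-R_{l-1}=\frac\beta{\sqrt n}\,y\cdot G_lb_l'+H_{W_l}(y_l-y_{l-1})+H_{E_l}(y_l),\qquad\Pi_l^\perp\Delta Z_l=\frac\beta{\sqrt n}G_l\bar b_l.$$

No run uses the restriction of $G_l$ to $\bar b_l^\perp$, the entry $u_l\cdot W_lu_l$, or the block $\Pi_lE_l\Pi_l$. Given all paths, subspaces and outputs, these remain independent centered Gaussians. After subtracting $\sum_lH_{E_l}(m_l)$, their total contribution has conditional variance
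$$\lesssim\sum_{l\text{ regular}}\Big(|b_l'-\bar b_l|^2+n^{-1}|y_l-y_{l-1}|^4+\delta_l|y_l-m_l|^2\Big)\lesssim t.$$
That contribution is therefore $\tilde O(t)$. With $X_l=y\cdot\Pi_l^\perp\Delta Z_l$ and $\kappa_l=b_l'\cdot\bar b_l/|\bar b_l|^2$, we obtain
$$H_{W_K}(y)-\sum_lH_{E_l}(m_l)=\sum_{l\text{ regular}}\kappa_lX_l+\tilde O(t).\tag{13}$$

*Linearization.* Sums in this paragraph are over regular steps. By (12), $nh\sum(\kappa_l-1)^2\lesssim t$. Write
$$X_l=\Delta m_l\cdot\Pi_l^\perp\Delta Z_l+(y-m_{l+1})\cdot\Pi_l^\perp\Delta Z_l.$$
The first term is $nhp_l+\tilde O(h\sqrt{nt})$. For a unit vector $c$, the $c$-weighted sum of the second terms is $\tilde O(\sqrt{nht})$, by (F3) and (F1). A net gives $\sum(X_l-nhp_l)^2\lesssim nht$. By Cauchy–Schwarz,
$$\sum\kappa_lX_l=\sum X_l+nh\sum p_l(\kappa_l-1)+\tilde O(t).$$
Split $\sum(y-m_l)\cdot\Pi_l\Delta Z_l$ in the same way. Since $\Pi_l$ has rank $O(t)$, (F1) and (F3) show that this sum is $\tilde O(t)$. So the projections can be dropped from $\sum X_l$.

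Put $I_l=\beta^2(1+s_{l+1})|y_l|^2-nv_{l+1}$ and $I_{-1}=0$. Then $I_l-I_{l-1}=\beta^2|b_l'|^2-nh$, and hence
$$2nh(\kappa_l-1)=I_l-I_{l-1}-\beta^2|b_l'-\bar b_l|^2.$$
Thus (13) equals
$$\sum_{l<K}\Big((y-m_l)\cdot\Delta Z_l+\tfrac12p_l(I_l-I_{l-1})\Big)+\tilde O(t).\tag{14}$$
We have restored the exceptional summands, each of which is $\tilde O(t)$.

*Cancellation.* Let $\varrho(v)=2y\cdot m(v)-|m(v)|^2-nq(v)$, which has mean zero. When $m_l\in U_l$,
$$|y_l|^2=\varrho_l+nq_l+|y_l-m_l|^2,\qquad\text{so}\qquad I_l=\beta^2(1+s_l)\varrho_l+\tilde O(t).$$
At the remaining $O(1)$ steps, both sides of the last relation are $\tilde O(n)$. Sum by parts, using $p'=-\alpha r$ and $p(V)\le n^{-2}$. The second part of (14) becomes
$$\frac12\sum_l\varrho_l\int_{v_l}^{v_{l+1}}\beta^2\alpha r(1+s)+\tilde O(t).$$

By (F2), $y\cdot m_l$ and $|m_l|^2$ are $nq_l+\tilde O(\sqrt{nt})$. Hence
$$-\frac{\delta_l}2|\Gamma(y)-\Gamma(m_l)|^2=-c_n\delta_l(1-q_l^2)+\frac{\beta^2}2\delta_lq_l\varrho_l+\tilde O(ht).$$
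By (5), the two coefficients of $\varrho_l$ add to $\frac12\int_{v_l}^{v_{l+1}}\alpha+\tilde O(h^2)$. Replacing sums by integrals costs $\tilde O(\sqrt{nht})$, by (F1) and (F2). We conclude that
$$\mathcal V_K(y)=y\cdot Z_V-\int_0^Vm\cdot dZ+\frac12\int_0^V\alpha\varrho-c_n\int_0^V(1-q^2)s'+\tilde O(t).$$
By (2), the first three terms equal
$$\sum_i\log\frac{1+y_im_{K,i}}2+n\Big(\Phi(0,0)+\frac{V-\beta^2}2-\frac12\int_0^V\alpha q\Big).$$
Equations (11) and (6) prove the first assertion.

For (9), take $t=K$ and stop (14) before $k_*$, where there is no matrix noise. We have $\mathbb E(x-m_l)\cdot\Delta Z_l=n\int_{v_l}^{v_{l+1}}p$ and $\mathbb EI_l=\tilde O(\sqrt n)$, and $p$ is monotone. All the variables have polynomially bounded second moments, so the failure events are negligible. ∎

Let $Q$ be the joint law of $W$, $N=(N_k)$, the vector inputs and $x$. Define a second law $P$ as follows. Sample $W\sim\mathrm{GOE}(1)$ and $x\sim\pi_W$. Give $N$ independent increments $\delta_k\Gamma(x)+\mathrm{GOE}(\delta_k)$, and take the vector inputs independent of the rest.

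Comparing Gaussian densities gives $dQ/dP=\exp(F(W)-\mathcal V_K(x))$, $Q$-almost surely. Proposition 4, Guerra's bound, nonnegativity of relative entropy and Gaussian concentration therefore yield
$$\mathrm{KL}(Q\|P)\lesssim\sqrt n,\qquad\mathbb E|F(W)-n\mathcal P|\lesssim\sqrt n.\tag{15}$$

## 5 Adapted transport and reverse comparison

### 5.1 Transport along an exploration

Under $P$, the spin $x$ is uniform by sign symmetry. Given $x$, the matrix has density $\rho_x(W)=2^n\pi_W(x)\gamma(W)$, where $\gamma$ is the Gaussian density. Since $F$ is convex, $-\log\rho_x$ is $1$-strongly convex.

An *exploration* starts from $x$ and reveals one item at a time, choosing each from what has been seen. An item is one of the following:

- a coordinate $g_j=\langle W,O_j\rangle$, where $O_j$ is a unit matrix orthogonal to the earlier ones;
- a linear functional of $N$;
- a vector input, or an additional independent input.

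Eventually all coordinates of $W$ are revealed.

Work under $Q$, and let $\rho_j^0$ be the conditional density of $g_j$ given the past. Let $\rho_j^1$ be the density of the $O_j$-coordinate under $\rho_x$, given that the earlier coordinates equal $g_1',\dots,g_{j-1}'$. Define $g_j'$ from $g_j$ by the increasing quantile map from $\rho_j^0$ to $\rho_j^1$. Put
$$W'=\sum_jg_j'O_j,\qquad M=W'-W,\qquad\mathcal L=\log\frac{\prod_j\rho_j^0(g_j)}{\rho_x(W)}.$$

**Lemma 5 (Adapted transport).** *We have $W'\sim\mathrm{GOE}(1)$, and $x\sim\pi_{W'}$ given $W'$. Moreover $\mathbb E|M|^2+\mathbb E\mathcal L_+\lesssim\sqrt n$. For $\lambda\in[0,1]$, $u\ge0$ and every measurable set $\mathcal E$ of matrices,*
$$\mathbb P(W+\lambda M\in\mathcal E,\ \mathcal L\le u)\le e^u\gamma(\mathcal E).\tag{16}$$

*Proof.* Given the past, $g_j'$ has density $\rho_j^1$. By backward induction, the conditional law of $W'$ at any stage is $\rho_x$ conditioned on the primed coordinates found so far. This proves the first assertion. The chain rule for relative entropy, with the nonnegative terms of the other items discarded, gives $\mathbb E\mathcal L\le\mathrm{KL}(Q\|P)$.

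The variable $g_j^\lambda=(1-\lambda)g_j+\lambda g_j'$ has a conditional density $\rho_j^\lambda$. Its quantile function is the corresponding convex combination, so the arithmetic–geometric mean inequality gives
$$\rho_j^\lambda(g_j^\lambda)\le\rho_j^0(g_j)^{1-\lambda}\rho_j^1(g_j')^\lambda.$$
Multiplying over $j$ and using strong convexity,
$$\frac{\rho_x(W+\lambda M)}{\prod_j\rho_j^\lambda(g_j^\lambda)}\ge\exp\Big(-(1-\lambda)\mathcal L+\tfrac12\lambda(1-\lambda)|M|^2\Big).$$
Multiply the left side by $1_{\mathcal E}(W+\lambda M)$ and integrate out the items in reverse order. Given $x$, the result is at most $\int_{\mathcal E}\rho_x$. Averaging over $x$ proves (16).

Now take $\mathcal E$ to be the whole space. At $\lambda=1/2$, Jensen's inequality gives $\mathbb E|M|^2\le4\mathbb E\mathcal L$. At $\lambda=0$ we get $\mathbb Ee^{-\mathcal L}\le1$, so $\mathbb E\mathcal L_+\le\mathbb E\mathcal L+1$. Conclude by (15). ∎

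The *block* of step $k$ is the space of symmetric matrices $A$ with $A\Pi_{k-1}=0$ and $\Pi_k^\perp A\Pi_k^\perp=0$. Our *main exploration* reveals $e_0$ and then follows steps $0,\dots,k_*-1$ of the spine. At each step it reveals that block of $W$, then $z_k$ and the bridge. Finally it reveals the rest of $W$. Unless stated otherwise, $W'$ and $M$ refer to this exploration.

### 5.2 The energy of the ancestors

Set $\eta=n^{-1/10}$ and $k_0=k_*+\lceil\eta/h\rceil$.

**Lemma 6.** *With high probability, $\max_{k\le k_0}|H_M(m_k)|\lesssim n^{7/10}$.*

*Proof.* For $j<k_*$, let $\mu_j=\mu([v_j,v_{j+1}))$, with the atom at $v_*$ added to the last weight.

*An averaged lower bound.* We first show that
$$\sum_j\mu_j\,\mathbb EH_M(m_j)\ge-\tilde O(\sqrt n).\tag{17}$$
Put $x^\perp=\Pi_{k_*-1}^\perp x$ and $d_k=\sqrt n\,\Pi_k^\perp Mu_k$. Then $\sum_k|d_k|^2\le|M|^2$. Coordinatewise, define
$$\xi_k=\frac{a_k(x-m_k)}{1-m_k^2}.$$
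Consider the test matrix
$$A=\Gamma(x^\perp)+\sqrt{h/n}\sum_{k<k_*}\big(\Pi_k^\perp\xi_ku_k^{\mathsf T}+u_k\xi_k^{\mathsf T}\Pi_k^\perp\big).$$
Each coordinate of $A$ is known before the corresponding coordinate of $W'$ is revealed. Apply the variational inequality for relative entropy one coordinate at a time:
$$\mathbb EH_{W'}(x)-\mathbb EF(W')+n\log2=\mathbb E\log\frac{\rho_x}\gamma(W')\ge\mathbb E\big[\langle A,W'\rangle-\tfrac12|A|^2\big].$$
Here
$$\langle A,W'\rangle=H_{W'}(x^\perp)+\sum_k\xi_k\cdot\big(\Pi_k^\perp\Delta Z_k+\sqrt h\,d_k\big).$$

Conditional independence of the coordinates and (2) give
$$\mathbb E\,\xi_k\cdot\Pi_k^\perp\Delta Z_k=nh\iota_k+O(nh^2+hK),\qquad\mathbb E|\xi_k|^2=n\iota_k.$$
Since $|x^\perp|\le|x-m_{k_*-1}|$, we also have $\frac12\mathbb E|\Gamma(x^\perp)|^2\le c_np(v_*)^2+O(\sqrt n)$. Substitute these estimates, (9), (15) and (4), and use the bounded variation of $\iota$. The terms of order $n$ cancel, leaving
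$$\mathbb E\Big[H_M(x)-H_M(x^\perp)-\sqrt h\sum_{k<k_*}\xi_k\cdot d_k\Big]\ge-\tilde O(\sqrt n).\tag{18}$$

Let $y=m_j$ with $j<k_*$, or let $y=x$ and $j=k_*-1$. Then
$$H_M(y)-H_M(\Pi_j^\perp y)=\sum_{k\le j}\Big(\frac{\beta\,u_k\cdot y}{\sqrt n}\,(y-m_k)\cdot d_k+\frac\beta2(u_k\cdot y)^2\,u_k\cdot Mu_k\Big).$$
The estimate for $|b_k|$ in Proposition 4, together with $\mathbb E(u_k\cdot(y-m_k))^2\le1$, gives $\mathbb E\sum_{k\le j}(\beta u_k\cdot y-\sqrt{nh})^2\lesssim\sqrt n$. In particular $\mathbb E\sum_{k\le j}(u_k\cdot y)^4\lesssim n^{3/2}$. By Cauchy–Schwarz, the last display equals $\sqrt h\sum_{k\le j}(y-m_k)\cdot d_k$ up to $\tilde O(\sqrt n)$ in $L^1$.

Up to this error, the left sides of (18) and (17) therefore differ by $\sqrt h\sum_k\mathbb E\,d_k\cdot(\bar B_k-\xi_k)$, where
$$\bar B_k=x-m_k-\sum_{j>k}\mu_j(m_j-m_k).$$
Compare $\bar B_k$ with $B_k=\int_{v_k}^V\alpha\,dm+x-m_K$. It is the same integral with $\alpha$ replaced by its upper step approximation, so $\mathbb E|\bar B_k-B_k|^2\le nh$.

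Given $\mathcal F_k$, a coordinate of $B_k$ has mean zero. By (2), its covariance with $x_i$ is $a_{k,i}$. As $x_i$ takes only two values, $\mathbb E[B_k\mid x,\mathcal F_k]=\xi_k$.

Because the transport is adapted, $d_k$ is determined by $(x,\mathcal F_{k+1})$. The vectors $\mathbb E[B_k\mid x,\mathcal F_{k+1}]-\xi_k$ are the increments of the martingale $\mathbb E[B_0\mid x,\mathcal F_k]$, so their mean squares sum to at most $n$. The difference above is thus at most $C(nh\,\mathbb E|M|^2)^{1/2}\lesssim\sqrt n$. This proves (17).

*An upper bound.* We next show that
$$\mathbb E\,H_M(m_k)_+\lesssim\sqrt n\qquad(k<k_*).\tag{19}$$
Let $y$ be the output of the branch with $\theta=k$ and $\mathcal U=U_{K-1}$. Use a second exploration. It follows the spine to its end and reveals the fresh inputs. It then reveals the blocks of $W$ queried by the branch, in order, and finally the rest of $W$. The two explorations agree before step $k_*$, so they give the same $H_M(m_k)$. In the proof of (19), $W'$ and $M$ refer to the second one.

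After the spine is finished, each $g_j$ is conditionally standard Gaussian. So $g_j$ and $g_j'$ determine each other, given $x$, $O_1,\dots,O_j$ and the earlier primed coordinates. It follows that $\hat m_l$ is a function of the spine's data, $W'$, the fresh vector inputs, and $E_j^\circ$ for $j<l$.

Revealing the fresh inputs does not change the conditional law of $W'$. They are therefore independent of $W'$ and the spine's data. Hence $\sum_\sigma\exp(\hat{\mathcal V}_l(\sigma)+H_M(\sigma)-F(W'))$ is a martingale of mean one. With Proposition 4 and (15), this gives $\mathbb EH_M(y)_+\lesssim\sqrt n$.

Now condition on the spine's data. Step $k$ of this branch is entirely fresh, so for $l\ge k$ the conditional mean of $yy^{\mathsf T}$ at time $v_l$ is $\hat m_l\hat m_l^{\mathsf T}+\operatorname{diag}(1-\hat m_l^2)$. The component of $M$ in the spine's blocks thus contributes $H_M(m_k)+O(|M|)$ to the mean of $H_M(y)$.

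The component $M^{(l)}$ in block $l$ of the branch has rank at most two. It is known at time $v_j$, where $j=\max(k,l+1)$. Its conditional contribution is at most
$$C\|M^{(l)}\|_F\big(|\hat\Pi_{l-1}^\perp\hat m_j|^2+1\big),$$
and the bracket has second moment $O(n)$. The final block is treated in the same way, with bracket $|\hat\Pi_{K-1}^\perp y|^2$. The sum has mean at most $C(K\,\mathbb E|M|^2)^{1/2}\lesssim\sqrt n$. Jensen's inequality proves (19).

*From the average to the maximum.* By (17) and (19), $\sum_j\mu_j|H_M(m_j)|\lesssim\sqrt n$ with high probability. By Lemma 3, each $v_k$ with $k\le k_0$ is then within $3\eta$ of some $v_j$ with $|H_M(m_j)|\lesssim\sqrt n/\eta$. By (F2), $|m_k-m_j|^2\lesssim n\eta$ for all such pairs. Equation (1) bounds the difference of energies by $\tilde O(n^{1/4}\sqrt{n\eta})=\tilde O(n^{7/10})$. ∎

### 5.3 Absorbing the displacement in the matrix noise

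Let $\bar s=s_{k_0}$, so that $\bar s\asymp n^{-1/5}$ by (5). Put
$$\lambda_k=(1-s_k/\bar s)_+,\qquad A_k=W+N_k+\lambda_kM.$$
Then $A_0=W'$, while $A_k=W+N_k$ for $k\ge k_0$.

**Proposition 7 (Comparison along the spine).** *Let $\mathcal D\subset\Sigma$ be a measurable function of $W'$. With high probability, for all $k\le K$,*
$$\sum_{\sigma\in\mathcal D}e^{\mathcal V_k(\sigma)+\lambda_kH_M(\sigma)}\le\pi_{W'}(\mathcal D)\exp\big(n\mathcal P+\tilde O(n^{7/10})\big).$$
*The estimates are uniform in the choice of $\mathcal D$.*

*Proof.* The left side is $\pi_{A_k}(\mathcal D)\,e^{F(A_k)-\Lambda_k}$. We bound the two factors separately.

Let $\mathcal A$ be the information revealed by the main exploration. It determines $x$, $W$ and $M$. By (15) and the chain rule,
$$\mathbb E\,\mathrm{KL}\big(Q(N\in\cdot\mid\mathcal A)\,\big\|\,P(N\in\cdot\mid x)\big)\lesssim\sqrt n.\tag{20}$$

*The mass of $\mathcal D$.* The path $A_k-W'=N_k-(1-\lambda_k)M$ is a translate of $N$. In standardized increments, the translation has squared norm $|M|^2/\bar s$. If a law has relative entropy $d$ with respect to a standard Gaussian, its translate by $w$ has relative entropy at most $2d+|w|^2$. Hence $(W',x,(A_k-W')_k)$ has relative entropy $\lesssim\sqrt n/\bar s\lesssim n^{7/10}$ with respect to the $P$-law of $(W,x,N)$.

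Under $P$, the quantity $\pi_{W+N_k}(\mathcal D(W))$ is the posterior probability that $x\in\mathcal D(W)$, so it is a martingale. It ever exceeds $e^u$ times its initial value with probability at most $e^{-u}$. By the entropy inequality, the corresponding event for $A_k$ has probability $\lesssim n^{7/10}/u$. Thus, with high probability,
$$\max_k\pi_{A_k}(\mathcal D)\le e^{\tilde O(n^{7/10})}\pi_{W'}(\mathcal D).$$

*The free energy for $k\ge k_0$.* The sum $\sum_\sigma e^{\mathcal V_k(\sigma)-F(W)}$ is a martingale of mean one. With (15), this gives
$$\mathbb E\max_{k\ge k_0}\big(F(A_k)-\Lambda_k-n\mathcal P\big)_+\lesssim\sqrt n.\tag{21}$$

*The free energy for $k\le k_0$.* Put $\kappa=c_nq(v_*)^2$. Whenever $j<k_0$ and $\delta_j>0$, we have $|q_j-q(v_*)|\le C\eta$. The definition of $\Lambda_k$ therefore gives
$$\mathbb E\max_{k\le k_0}|\Lambda_k-(c_n+\kappa)s_k|\lesssim n\bar s\eta+\sqrt n\lesssim n^{7/10}.\tag{22}$$

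Apply Talagrand's Gaussian transport inequality $W_2^2\le2\,\mathrm{KL}$ [21] to (20). It provides a standard matrix Brownian motion $B$, independent of $\mathcal A$, with
$$\mathbb E\max_{k\le k_0}|N_k-s_k\Gamma(x)-B_{s_k}|^2\lesssim\bar s\sqrt n.$$
For $u\in[0,\bar s]$ define
$$S=\Gamma(x)-M/\bar s,\qquad\Xi_u=uS+B_u,\qquad f_u=F(W'+\Xi_u)-F(W')-c_nu.$$
The Lipschitz bound for $F$ gives
$$\mathbb E\max_{k\le k_0}|F(A_k)-F(W'+\Xi_{s_k})|\lesssim n^{13/20}.\tag{23}$$
By (15), (22) and (23), it remains to prove that $\sup_u(f_u-\kappa u)\lesssim n^{7/10}$ with high probability. At the endpoint, (21) already gives $\mathbb E(f_{\bar s}-\kappa\bar s)_+\lesssim n^{7/10}$.

Let $\mathcal Y_u$ be generated by $W'$ and by $\Xi$ up to time $u$. Let $e^{\ell_u}$ be the density of this path, given $W'$, with respect to Wiener measure. If $S$ were replaced by $\Gamma(x)$, that density would be $e^{f_u}$. So $e^{f_u-\ell_u}$ is a martingale of mean one, and $\sup_u(f_u-\ell_u)\le\log n$ with high probability. Convexity of relative entropy gives
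$$\mathbb E(\ell_{\bar s}-f_{\bar s})_+\le1+\mathbb E|M|^2/(2\bar s)\lesssim n^{7/10}.$$

With $S_u=\mathbb E[S\mid\mathcal Y_u]$, the innovations formula reads
$$\ell_u-\kappa u=I_u+\int_0^u\langle S_w,d\tilde B_w\rangle,\qquad I_u=\int_0^u\big(\tfrac12|S_w|^2-\kappa\big)\,dw,$$
where $\tilde B$ is a Brownian motion for $\mathcal Y$. Since $\mathbb E|S|^2\le Cn$, the supremum of the stochastic integral has mean $O(\sqrt n)$. Hence $\mathbb E(I_{\bar s})_+\lesssim n^{7/10}$.

By Doob's inequality, there is a positive $b\lesssim n^{7/10}$ such that $\sup_u\mathbb E[I_{\bar s}\mid\mathcal Y_u]\le b$ with high probability. As $|S_u|^2$ is a submartingale, on this event
$$I_u+(\bar s-u)I_u'\le b\qquad\text{for all }u.$$
So $I$ decreases whenever it exceeds $b$. Since $I_0=0$, it never exceeds $b$. This gives the required bound on $f_u-\kappa u$. ∎

## 6 Connecting a Gibbs sample to a proposal

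**Proposition 8 (Small sets do not disconnect).** *There is $C_0$ such that the following holds with $L_n=n^{7/10}(\log n)^{C_0}$. Let $W'\sim\mathrm{GOE}(1)$. Given $W'$, let $x\sim\pi_{W'}$ and $y^\dagger\sim\nu$ be independent. Let $\mathcal D(W')\subset\Sigma$ be any measurable choice with $\pi_{W'}(\mathcal D)\le e^{-L_n}$. With high probability, $x$ and $y^\dagger$ are joined by a path of single-spin flips that avoids $\mathcal D$.*

*Proof.* Realize $(W',x)$ by the spine and the main exploration. Since $\|W'\|\le3$ with high probability, we may take $\mathcal D$ empty when this bound fails.

Let $R=\lceil n^{1/4}\rceil$, and let $\mathcal D^+$ be the Hamming $R$-neighborhood of $\mathcal D$. Flipping $R$ spins changes the energy by $O(\sqrt{nR})$, and a ball has at most $(n+1)^R$ points. So $\pi_{W'}(\mathcal D^+)\le e^{-L_n/2}$.

We work on the events of Lemma 6 and of Proposition 7 for $\mathcal D^+$, and assume $|M|^2+\mathcal L_+\lesssim\sqrt n$. Put
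$$t=n^{7/10}\log^4n,\qquad\varepsilon=\exp(-\sqrt n\log^3n).$$

*Continuity of a branch.* For a fixed admissible branch, the following hold outside probability $e^{-t}$.

1. All inputs, including the spine's path, have norm at most $n^2$.
2. Every residual satisfies $|\hat w_l|\ge n^{-C}$.
3. At most $R$ coordinates of $\hat m_K$ lie within $2e^{-\sqrt n}$ of their rounding thresholds.

The first is a Gaussian tail bound. The third fails with probability at most $(2ne^{-\sqrt n})^R$, since the thresholds are independent and uniform.

For the second, if $\psi_l=1$, use the Gaussian vector $e_l^\circ$. Otherwise step $l-1$ is entirely fresh. The bound $|z|\le1$ in Lemma 3 gives $\Phi_{yy}(v,y)\ge ce^{-2|y|}$, and this also holds beyond $v_*$. By the Gaussian upper bound for a diffusion with bounded drift, the conditional density of $\hat m_l$ is at most $\prod_iCh^{-1/2}e^{2|\hat Y_i(v_{l-1})|}$. Outside probability $e^{-n}$, this is at most $n^{C'n}$. The points of $[-1,1]^n$ within $n^{-C}$ of an affine subspace of dimension at most $n/2$ have volume at most $(4n^{1/2-C})^{n/2}$. A large $C$ proves the claim.

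On these events, perturb $\theta$, the inputs and the starting projection by at most $n^C\varepsilon$. Projection, normalization, formula (7) and the solution map of the diffusion each multiply an error by at most a power of $n$. By induction over the $K$ steps, the perturbed run is well defined and continuous in the perturbation. Its final magnetization moves by at most $n^{O(K)}\varepsilon\le e^{-\sqrt n}$, so its output changes in at most $R$ coordinates.

It thus suffices to find a continuous family of branches from $x$ to $y^\dagger$ whose outputs at nearby points of an $\varepsilon$-net avoid $\mathcal D^+$.

*Choosing the starting subspace.* We proceed in rounds. Keep an orthonormal list $f_1,f_2,\dots$, initially the spine's query directions, and let $\Pi$ be the projection on its span.

Each round has new matrices $E_l^\circ$, new independent vectors $g_1,\dots,g_{D_0}\sim N(0,I/n)$, and $D+1$ new copies $\omega_0,\dots,\omega_D$ of the vector inputs. Complete the list to length $D_0$ with the remaining $g_j$, and take its span as $\mathcal U$. For $\zeta$ in the unit sphere $\mathbb S^D$, use the vector inputs $\sum_i\zeta_i\omega_i$. Let $(\theta,\zeta)$ range over a product $\varepsilon$-net that includes the endpoints of $[0,K+1]$.

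Suppose some output $y$ satisfies
$$|M\Pi^\perp y|^2>n\|M\|_F^2/D.\tag{24}$$
Then append that branch's query directions and $y$ to the list, orthonormalize, and begin a new round. The vectors $\Pi^\perp y$ from different rounds are orthogonal and have squared norm at most $n$. So this happens fewer than $D$ times. In the final round, no output satisfies (24).

The number of possible sequences of choices, together with one further net point, is $\exp(O(n^{7/10}\log^3n))$. For each fixed sequence the branches are admissible. Estimates that fail with probability at most $e^{-t/2}$ for a fixed sequence therefore hold for all sequences simultaneously, with high probability. We use this for Proposition 4, (F1), the continuity events, and the Markov bounds below.

*From $x$ to a branch at the root.* Consider an output $y$ of the final round, with $k=\min(\lfloor\theta\rfloor,K)$. By (F1) and (11), $|\Pi y-m_k|^2\lesssim t$. The failure of (24), with (1), gives
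$$|H_M(y)-H_M(m_k)|\lesssim|M|\big(\sqrt{n/D}+\sqrt t\big)\lesssim n^{7/10}.$$
Since $\lambda_k=0$ for $k\ge k_0$, Lemma 6 and Proposition 4 give
$$\hat{\mathcal V}_K(y)+\lambda_kH_M(y)\ge n\mathcal P-\tilde O(n^{7/10}).\tag{25}$$

Now average over the matrices $E_l^\circ$ alone. In $e^{\hat{\mathcal V}_K(\sigma)}$, the factors after step $k$ have conditional mean one. On step $k$, the mean is at most $e^{Cnh}\exp\big(\cos\varphi_k\,(\mathcal V_{k+1}-\mathcal V_k)(\sigma)\big)$. With the convention $\mathcal V_{K+1}=\mathcal V_K$, Markov's inequality gives, outside probability $e^{-t}$,
$$\sum_{\sigma\in\mathcal D^+}e^{\hat{\mathcal V}_K(\sigma)+\lambda_kH_M(\sigma)}\le e^{t+Cnh}\sum_{\sigma\in\mathcal D^+}\big(e^{\mathcal V_k(\sigma)}+e^{\mathcal V_{k+1}(\sigma)}\big)e^{\lambda_kH_M(\sigma)}.$$
We have $|\lambda_k-\lambda_{k+1}|\,|H_M(\sigma)|\le Ch\sqrt n\,|M|/\bar s\lesssim n^{9/20}$. By Proposition 7, the right side is at most
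$$\exp\big(n\mathcal P-L_n/2+\tilde O(n^{7/10})\big).$$
The implicit constants do not depend on $C_0$. For large $C_0$, (25) forces $y\notin\mathcal D^+$. Hence, for every $\zeta$ in the net, $x$ is joined outside $\mathcal D$ to the output at $(0,\zeta)$.

*Removing the dependence on $x$.* Keep $\theta=0$, and deform the branch in two stages with a single parameter $\tau\in[0,1]$.

In the first stage, go backward through the list and rotate each $f_j$ to $g_j$. The starting subspaces are
$$\operatorname{span}\big(f_1,\dots,f_{j-1},\ \cos\varphi\,f_j+\sin\varphi\,g_j,\ g_{j+1},\dots,g_{D_0}\big).$$
For a fixed sequence of choices, $f_j$ depends on $W$ only through $Wf_1,\dots,Wf_{j-1}$. So these subspaces are admissible. The $g_j$ are independent of the list and $D_0=o(n)$. The spanning systems therefore have singular values in $[1/2,2]$ outside probability $e^{-cn}$, and their projections move at polynomial speed.

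In the second stage, keep the subspace $\operatorname{span}(g_1,\dots,g_{D_0})$ and run the branch on $W+\lambda M$, with $\lambda$ going from $0$ to $1$. By (16), Proposition 4 and the continuity events remain valid, with failure probabilities multiplied by $e^{\tilde O(\sqrt n)}$. In the first stage we set $\lambda=0$.

Let $\Pi_M$ be the projection on $D$ eigenvectors of $M$ with eigenvalues of largest modulus. The map
$$\Psi(\tau,\zeta)=\Pi_M\hat m_K$$
is continuous from $[0,1]\times\mathbb S^D$ to a space of dimension $D$. It is odd in $\zeta$, since negating the vector inputs negates the whole path.

There is a path from $\tau=0$ to $\tau=1$ along which $|\Psi|\le1$. To see this, approximate $\Psi$ within distance one by a smooth odd map that has zero as a regular value, also on the two ends. Modulo $\zeta\mapsto-\zeta$, its zero set is a compact one-manifold. It has an odd number of boundary points on each end, by the parity argument of [12, Section 2.2]. So some arc joins the two ends.

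At net points next to this path, (11) gives $|\Pi_My|^2\lesssim t$. The other eigenvalues of $M$ have modulus at most $\|M\|_F/\sqrt D$. Hence
$$|H_M(y)|\lesssim\|M\|_F\big(t+n/\sqrt D\big)\lesssim n^{7/10}.$$
Let $\mathcal V'=\hat{\mathcal V}_K+(1-\lambda)H_M$. This is (8) for the branch, with first term $H_{W'}$. Then $\mathcal V'(y)\ge n\mathcal P-\tilde O(n^{7/10})$. On the other hand, Markov's inequality over the $E_l^\circ$ gives
$$\sum_{\sigma\in\mathcal D^+}e^{\mathcal V'(\sigma)}\le e^{t+F(W')}\pi_{W'}(\mathcal D^+).\tag{26}$$
By (15), again $y\notin\mathcal D^+$.

*Reaching $y^\dagger$.* We have arrived at a branch run on $W'$ with the inputs of the final round. Rotate those inputs, including the $g_j$, to an independent collection. Every intermediate run satisfies Proposition 4, the continuity events and (26), with the same failure bounds as before. Its output therefore avoids $\mathcal D^+$ at every point of the net. Given $W'$, the last output has law $\nu$ and is independent of $x$. We take it as $y^\dagger$. ∎

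## 7 From connectivity to typical-state mixing

Let $c(\sigma,\sigma')$ be the jump rates. The flow across a cut is $\mathcal Q(S)=\sum_{\sigma\in S,\,\sigma'\notin S}\pi(\sigma)c(\sigma,\sigma')$. We use the following lemma of [15].

**Lemma 9 ([15, Lemma 8]).** *Consider a finite reversible chain with positive stationary law $\pi$ and total jump rates at most $n$. Let $0<\epsilon<1/3$, and suppose $\mathcal Q(S)\ge b>0$ whenever $\epsilon\le\pi(S)\le1-\epsilon$. Then, with $\mathrm{Ent}$ denoting Shannon entropy,*
$$\sum_\sigma\pi(\sigma)\|P_T(\sigma,\cdot)-\pi\|_{\rm TV}\le\frac{\sqrt{2n\,\mathrm{Ent}(\pi)}}{b\sqrt T}+2\epsilon.$$

*Proof of Theorem 1.* For each disorder, choose among the sets of Gibbs mass at most $e^{-L_n}$ one that maximizes the $\pi\otimes\nu$-probability of disconnection. Apply Proposition 8 to this choice. We obtain a deterministic $\epsilon_n\to0$ such that, with high probability, this maximum is at most $\epsilon_n$.

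Also with high probability, the matrix has norm at most $3$, and then every single-spin jump rate is at least $e^{-C\sqrt n}$. Suppose $\mathcal Q(S)\le e^{-2L_n}$. The points of $S$ with a neighbor outside $S$ then have mass at most $e^{-L_n}$, and every path across the cut meets them. Hence $\pi(S)\nu(S^c)+\pi(S^c)\nu(S)\le\epsilon_n$. In particular,
$$\mathcal Q(S)\le e^{-2L_n}\quad\Longrightarrow\quad\min\{\pi(S),\pi(S^c)\}\le\epsilon_n\ \text{ and }\ |\nu(S)-\pi(S)|\le\epsilon_n.\tag{27}$$

Take $T=e^{5L_n}$, and apply Lemma 9 with $\epsilon=2\epsilon_n$ and $b=e^{-2L_n}$. Since $\mathrm{Ent}(\pi)\le n\log2$, the $\pi$-average of the fixed-start distances tends to zero. Markov's inequality proves (a), with $C_\beta=C_0+1$.

For (b), let $f=P_T1_A$ for any $A\subset\Sigma$. By the spectral theorem, its Dirichlet form is at most $1/T$. Apply (27) to the level sets of $f$, and then use Cauchy–Schwarz:
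$$|\nu(f)-\pi(f)|\le\epsilon_n+e^{2L_n}\int_0^1\mathcal Q(\{f>u\})\,du\le\epsilon_n+e^{2L_n}\sqrt{n/T}.$$
This tends to zero uniformly in $A$. ∎
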